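\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RIW}{R_{\mathrm{IW}}}
\newcommand{\ROLS}{R_{\mathrm{OLS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{When does averaging over exponents improve on importance weighting?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
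Under covariate shift, importance-weighted least squares (IWLS) is consistent for the target coefficient but can be noisy. Zhang, Xie and Zhang (2026) reduce its variance by averaging the fits obtained from $M$ powers of the density ratio, with weights chosen by a Mallows-type criterion. We ask when this average is never worse than IWLS, and give a necessary and sufficient condition in terms of asymptotic target risk under local misspecification. With two exponents the condition is a familiar trace inequality. With three or more, certain cross-covariance matrices must also be exactly proportional. For isotropic Gaussian shifts, averaging the two endpoints dominates IWLS once the number $p$ of coefficients is large, whereas adding any interior exponent destroys dominance, in every dimension and at every penalty level. With more than $p$ exponents the risk can be nearly doubled. We then show that no combination rule can guarantee more than a share $(1-M/p)_+^2$ of the risk reduction achieved by the best convex combination. This bound is attained when the density ratio is independent of the regressors, and within $O(1/p)$ for the Gaussian shifts. For general designs of effective dimension $d>2$, smoothed averaging weights restore dominance and guarantee a share $1-O\{(M/d)^{2/3}\}$.
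\end{abstract}

\section{Introduction}

A regression fitted in one population is often used in another whose covariates are distributed differently. If the working model is only approximate, the best coefficient changes with the population. Weighting each observation by the target-to-source density ratio $\delta$ removes the resulting bias at a cost in variance. A standard compromise uses the weights $\delta^\lambda$ with $0\le\lambda\le1$ \citep{Shimodaira2000,Sugiyama2007}, which connect ordinary least squares (OLS) to importance-weighted least squares (IWLS).

\citet{ZXZ2026} proposed adaptive importance-weighted model averaging (AIWMA), which combines these fits over a grid of exponents. They proved asymptotic optimality under misspecification, and concentration of the weights near OLS under correct specification with a diverging penalty. Neither result says whether a user who replaces IWLS by AIWMA can lose. Under fixed misspecification the approximation error dominates the risk, and IWLS is itself asymptotically optimal. The comparison has to be made on the scale of the estimation error. On that scale, is AIWMA at least as good as IWLS for every direction of misspecification?

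The shrinkage literature suggests that it should be, given enough coefficients. For two estimators, one of them unbiased, dominance follows from a trace condition of the kind introduced by \citet{Bock1975}; see \citet{Green1991}, \citet{Hansen2016} and \citet{Cheng2019}. For Mallows averaging over many \emph{nested} least-squares fits, dominance was established by \citet{Hansen2014} and \citet{Zhang2016}. The multiple shrinkage estimators of \citet{George1986}, recently revisited by \citet{Bhagwat2026}, remain minimax while shrinking toward several fixed targets. The exponent family falls outside these results, because its members are correlated, non-nested oblique projections. Oracle inequalities are available for general affine estimators \citep{Bellec2018}, and \citet{Peng2026} shows that Mallows weights attain the optimal additive remainder for convex aggregation. An additive remainder cannot decide dominance, however, since the improvement available to the oracle can be arbitrarily small.

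This paper answers the question for every fixed grid. Theorem~\ref{thm:iff} gives a necessary and sufficient condition for AIWMA to dominate IWLS. Besides a trace inequality, it contains a proportionality condition that is vacuous for two candidates and that no increase in dimension can offset. Theorem~\ref{thm:loss} shows that on a fine grid the worst loss can be about as large as the best possible gain. We then ask what share of the gain of the best convex combination can be guaranteed for all misspecifications at once. Theorem~\ref{thm:limit} gives a sharp universal bound, and Theorem~\ref{thm:smooth} gives averaging weights that secure nearly the whole gain when the grid is small relative to an effective dimension. We are not aware of an earlier characterization of dominance for Mallows weights over three or more non-nested correlated estimators, or of such a multiplicative guarantee relative to their convex hull.

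Section~\ref{sec:setup} describes the framework. Section~\ref{sec:dominance} studies the dominance of AIWMA, and Section~\ref{sec:share} the guaranteed share of the oracle gain. Section~\ref{sec:gauss} applies the results to Gaussian shifts, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material.

\section{Problem setup}\label{sec:setup}

\subsection{Covariate shift and the AIWMA criterion}

We observe $n$ labeled source pairs $(x_i,y_i)$ and an independent sample of $n_t$ target covariates. Expectations under the two populations are written $\E_S$ and $\E_T$. The working model is $h(x)^\top\theta$ with $\theta\in\R^p$ and $p\ge2$. The coefficient $\theta^*$ minimizes the target prediction risk. Put
\[
\Sigma(t)=\E_S\{\delta(x)^t h(x)h(x)^\top\},\qquad 0\le t\le2 .
\]
Predictions do not depend on the choice of basis, so we normalize $\Sigma(1)=I_p$. The target prediction risk of $\theta$ then exceeds its minimum by $\|\theta-\theta^*\|^2$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

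Fix a grid $0=\lambda_1<\dots<\lambda_M=1$ and write $K=M-1$. Let $H$ have rows $h(x_i)^\top$, and let $\widehat\Delta$ be the diagonal matrix of estimated ratios $\widehat\delta(x_i)$. The candidates are
\[
\widehat\theta_m=L_my,\qquad L_m=(H^\top\widehat\Delta^{\lambda_m}H)^{-1}H^\top\widehat\Delta^{\lambda_m}.
\]
Thus $\widehat\theta_1$ is OLS and $\widehat\theta_M$ is IWLS. Let $\W$ be the probability simplex in $\R^M$. A subscript $w\in\W$ denotes a weighted average, as in $\widehat\theta_w=\sum_mw_m\widehat\theta_m$. The AIWMA weights minimize
\begin{equation}\label{eq:C}
C(w)=(\widehat\theta_w-\widehat\theta_M)^\top\widehat\Sigma_T(\widehat\theta_w-\widehat\theta_M)
+\phi\,\widehat\sigma^2\tr(\widehat\Sigma_TL_wL_M^\top)
\end{equation}
over $\W$. Here $\widehat\Sigma_T$ is the target-sample mean of $hh^\top$, $\widehat\sigma^2$ is the OLS residual variance, and $\phi>0$ is a penalty level whose canonical value is $2$.

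\subsection{Local misspecification and asymptotic risk}

Following \citet{Hjort2003} and \citet{Hansen2014}, we let squared bias and variance have the same order. Limits are taken as $\min(n,n_t)\to\infty$ with $p$, the grid and $\phi$ fixed.

\begin{assumption}\label{a:design}
We have $\delta>0$ and $\E_S\{(1+\delta^2)\|h\|^2\}<\infty$. The $Mp$ functions $\delta^{\lambda_m}h_j$ are linearly independent in $L^2$ of the source distribution.
\end{assumption}

\begin{assumption}\label{a:local}
The responses are $y_i=h(x_i)^\top\theta^*+n^{-1/2}b(x_i)+\varepsilon_i$, where $b$ is bounded and $\E_T(hb)=0$. The pairs $(x_i,\varepsilon_i)$ are i.i.d.\ from a fixed law with $\E(\varepsilon\mid x)=0$ and $\E(\varepsilon^2\mid x)=\sigma^2>0$. The estimate $\widehat\delta$ depends only on the covariates, and for each $m$,
\[
n^{-1}\sum_{i=1}^n\{\widehat\delta(x_i)^{\lambda_m}-\delta(x_i)^{\lambda_m}\}^2\|h(x_i)\|^2\xrightarrow{p}0 .
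\]
\end{assumption}

Assumption~\ref{a:design} excludes exact linear relations among the candidates. It is verified for Gaussian shifts in Section~\ref{sec:gauss}. The last condition of Assumption~\ref{a:local} holds for a known ratio, and under the uniform consistency of $\widehat\delta^{\lambda_m}$ assumed by \citet{ZXZ2026}. Both assumptions are in force throughout.

Define
\[
\widehat g_m=\sqrt n\,\widehat\Sigma_T^{1/2}(\widehat\theta_M-\widehat\theta_m),\qquad
\widehat A_m=n\widehat\sigma^2\,\widehat\Sigma_T^{1/2}(L_M-L_m)L_M^\top\widehat\Sigma_T^{1/2}.
\]
Then $nC(w)$ equals $\|\widehat g_w\|^2-\phi\tr\widehat A_w$ plus a term free of $w$. The population version of $\widehat A_m$ and its trace are
\begin{equation}\label{eq:A}
A_m=\sigma^2\{\Sigma(2)-\Sigma(\lambda_m)^{-1}\Sigma(1+\lambda_m)\},\qquad a_m=\tr A_m .
\end{equation}

\begin{proposition}\label{prop:limit}
We have $\widehat A_m\xrightarrow{p}A_m$ and
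\[
\{\sqrt n(\widehat\theta_M-\theta^*),\widehat g_1,\dots,\widehat g_K\}\xrightarrow{d}(Z,G),\qquad G=(g_1,\dots,g_K).
\]
The limit is jointly normal, with a nonsingular covariance matrix that does not depend on $b$. Moreover:

(a) $\E Z=0$ and $\Cov(g_m,Z)=A_m$. As $b$ varies, $U=(u_1,\dots,u_K)=\E G$ takes every value in $\R^{p\times K}$.

(b) $Z-g_1$ is independent of $G$. Hence $\Cov(g_m,g_1)=A_m$, and $A_1$ is symmetric positive definite.

(c) $a_1>a_2>\dots>a_M=0$.
\end{proposition}

Set $g_M=0$. A \emph{rule} is a measurable map $s:\R^{p\times K}\to\R^p$, interpreted as a correction subtracted from IWLS. Its asymptotic risk and its gain over IWLS are
\[
R(s;U)=\E\|Z-s(G)\|^2,\qquad \Gain(s;U)=\RIW-R(s;U),\qquad \RIW=\E\|Z\|^2 .
\]
We say that $s$ \emph{dominates} IWLS if $\Gain(s;U)\ge0$ for all $U$.

AIWMA corresponds to the rule $s_\phi(G)=g_{\widehat w}$, where $\widehat w$ minimizes $\|g_w\|^2-\phi a_w$ over $\W$. This rule is well defined and continuous in $G$ and the $a_m$ (Lemma~\ref{lem:basic}). Hence $n$ times the excess target prediction risk of AIWMA over $\theta^*$ converges in distribution to $\|Z-s_\phi(G)\|^2$, whose mean is $R(s_\phi;U)$.

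Let $\ROLS=\RIW-a_1$, the risk of OLS under correct specification. Part (b) gives
\begin{equation}\label{eq:split}
\Gain(s;U)=a_1-\E\|g_1-s(G)-u_1\|^2 ,
\end{equation}
so $a_1$ is the largest gain that any rule can have.

If $\phi=\phi_n\to\infty$, part (c) forces the weight on OLS to tend to one. The asymptotic risk is then $\ROLS+\|u_1\|^2$, which is unbounded. Dominance is therefore a question about bounded penalties.

\section{Dominance properties of AIWMA}\label{sec:dominance}

\subsection{A necessary and sufficient condition}

Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $A_1/a_1$, which sum to one. Put $\gamma_j=0$ for $j>p$, and define
\[
\Gamma=\gamma_1+\sum_{j=1}^{M-1}\gamma_j .
\]

\begin{theorem}\label{thm:iff}
AIWMA with penalty level $\phi>0$ dominates IWLS if and only if
\begin{align}
A_1/a_1&=A_2/a_2=\dots=A_{M-1}/a_{M-1},\label{eq:prop}\\
\phi&\le4(1-\Gamma).\label{eq:trace}
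\end{align}
When both conditions hold, $\Gain(s_\phi;U)>0$ for every $U$.
\end{theorem}

For $M=2$, condition \eqref{eq:prop} is vacuous. With $\phi=2$, condition \eqref{eq:trace} then reads $\tr A_1\ge4\|A_1\|$, the form found by \citet{Cheng2019} for two GMM estimators. Each further exponent adds one eigenvalue to $\Gamma$. Since $\Gamma\ge\min(M,p+1)/p$, dominance with $\phi=2$ always requires $p\ge2M$.

We call the design \emph{scalar} if every $A_m$ is a multiple of $I_p$. This happens when $\delta(x)$ is independent of $h(x)$ in the source population, for example when the shift acts on an independent omitted covariate. In a scalar design, AIWMA dominates IWLS exactly when $M\le(1-\phi/4)p$.

Condition \eqref{eq:prop} is much more restrictive, since it is an exact matrix identity. It arises as follows. When $g_1/a_1$ and $g_m/a_m$ nearly coincide, the criterion is almost flat in one direction, and a small amount of noise moves its minimizer a long way. If $A_1/a_1\ne A_m/a_m$, the biases can be arranged so that this movement reinforces the error of IWLS and outweighs the benefit of shrinkage.

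\subsection{The size of the loss on a fine grid}

The losses constructed in the proof of Theorem~\ref{thm:iff} occur at large biases and may be small. Once the number of exponents exceeds $p$, the loss can be substantial, whether or not \eqref{eq:prop} holds.

\begin{theorem}\label{thm:loss}
If $M>p$, then
\[
\sup_U R(s_\phi;U)\ \ge\ \RIW+\Big\{\frac\phi2-2\sqrt{\frac{\phi}{\pi p}}-\frac1p\Big\}(\RIW-\ROLS).
\]
\end{theorem}

For $\phi=2$ and large $p$, AIWMA can therefore lose about as much as any rule could ever gain. The interior candidates can absorb the discrepancy between OLS and IWLS in $p-1$ directions. The criterion still credits OLS with reducing the variance in all $p$ directions, and it accepts a correspondingly large bias in the remaining one.

\section{Guaranteed share of the oracle gain}\label{sec:share}

The best deterministic convex combination has gain
\[
\Gain^*(U)=\max_{w\in\W}\{2a_w-\E\|g_w\|^2\}.
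\]
This is positive for every $U$, as a small weight on OLS shows. Define the \emph{guaranteed share} of a rule by
\[
\varrho(s)=\inf_U\frac{\Gain(s;U)}{\Gain^*(U)} .
\]
Dominance means $\varrho(s)\ge0$. A share close to one means that the rule obtains nearly all of the available improvement, however small that improvement is.

\subsection{A sharp upper bound}

\begin{theorem}\label{thm:limit}
For every design and every rule,
\[
\varrho(s)\le(1-M/p)_+^2 .
\]
In a scalar design with $M<p$, AIWMA with $\phi=2(1-M/p)$ attains this bound.
\end{theorem}

The bound covers negative weights, matrix weights and all other functions of the differences between candidates. In particular, with $M\ge p$ exponents no positive share can be guaranteed. The constant comes from the best constant in Hardy's inequality. The proof uses the link between Bayes risks and Dirichlet integrals that goes back to \citet{Brown1971}.

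\subsection{Smoothed averaging weights}

When \eqref{eq:prop} fails, no value of $\phi$ gives a nonnegative share. We therefore keep the exact minimization along each ray from IWLS and average over the rays. Define the effective dimension
\[
d=\min_{m\le K}a_m/\|A_m\|\le p .
\]
Suppose that $d>2$ and put $c=1-2/d$. For $v$ in the probability simplex $\mathcal V\subset\R^K$, let
\[
\bar g_v=\sum_{m\le K}\frac{v_mg_m}{a_m},\qquad
\ell_v=\sum_{m\le K}\frac{v_m}{a_m},\qquad
t_v=\min\Big\{\frac1{\ell_v},\frac c{\|\bar g_v\|^2}\Big\},\qquad
\psi_v=2ct_v-t_v^2\|\bar g_v\|^2 .
\]
The ray in direction $v$ consists of the weights $w_m=tv_m/a_m$, $m\le K$, with $0\le t\le1/\ell_v$. On this ray, $2ca_w-\|g_w\|^2$ attains its maximum $\psi_v>0$ at $t=t_v$. For $q>0$, set
\begin{equation}\label{eq:smooth}
\widetilde w_m=\frac{\int_{\mathcal V}(t_vv_m/a_m)\,\psi_v^q\,dv}{\int_{\mathcal V}\psi_v^q\,dv}\quad(m\le K),\qquad
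\widetilde w_M=1-\sum_{m\le K}\widetilde w_m ,
\end{equation}
where $dv$ is the uniform distribution on $\mathcal V$. Then $\widetilde w\in\W$. Let $\widetilde s_q(G)=g_{\widetilde w}$. The weights are continuous in $(G,A_1,\dots,A_K)$. By Proposition~\ref{prop:limit}, the feasible estimator computed from $\widehat g_m$ and $\widehat A_m$ therefore has asymptotic risk $R(\widetilde s_q;U)$.

\begin{theorem}\label{thm:smooth}
If $0<q\le(d-2)/2$, then $\widetilde s_q$ dominates IWLS, and
\[
\varrho(\widetilde s_q)\ge\frac{(d-2)^2-4q^2}{d^2}\Big(1-\frac{M-2}q\Big)_+ .
\]
If $3\le M\le d$, the choice $q=\frac12(M-2)^{1/3}(d-2)^{2/3}$ gives
\[
\varrho(\widetilde s_q)\ge1-\frac4d-3\Big(\frac{M-2}{d-2}\Big)^{2/3}.
\]
\end{theorem}

Together, Theorems~\ref{thm:limit} and~\ref{thm:smooth} identify a threshold. Along designs with $d$ of order $p$, a share tending to one is achievable if and only if $M=o(p)$.

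Weighting Stein rules by a negative power of distance is an idea of \citet{George1986}. Absorbing the derivative of the weights into the spread of the candidates follows \citet{Leung2006}. The further ingredient here is that $1/\psi_v$ is convex in $v$. This lets the rule compete with the whole convex hull, including combinations in which arbitrarily large biases cancel.

\section{Gaussian covariate shift}\label{sec:gauss}

Let $h(x)=(1,x^\top)^\top$ with $x\in\R^{p-1}$. Let the source and target laws be $N(0,\sigma_S^2I)$ and $N(\mu,\sigma_T^2I)$, with $\mu\ne0$ and $\sigma_T\le\sigma_S$. Up to translation, this family contains the covariate distributions of all the simulations in \citet{ZXZ2026}. In the next result, constants depend only on $\sigma_T/\sigma_S$ and $\|\mu\|/\sigma_T$. Limits in $p$ refer to the asymptotic risk, with these two ratios fixed.

\begin{corollary}\label{cor:gauss}
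Assumption~\ref{a:design} holds for every grid, and the following statements are true.

(a) If the grid contains an interior exponent, AIWMA does not dominate IWLS, for any $p$ and any $\phi>0$. This remains so if the penalties $\phi a_m$, $m\le K$, are replaced by arbitrary positive constants.

(b) There is a constant $C$ such that $d\ge p/C$ for every grid when $p\ge C$. For large $p$, AIWMA with $\phi=2$ on the grid $\{0,1\}$ dominates IWLS.

(c) If $\sigma_T<\sigma_S$ and $M>p$, then $\sup_UR(s_2;U)\ge\{2-o(1)\}\RIW$ as $p\to\infty$.

(d) Uniformly over grids, $\sup_s\varrho(s)=(1-M/p)_+^2+O(1/p)$.
\end{corollary}

Enlarging the grid can thus turn an estimator that always improves on IWLS into one that nearly doubles its risk. The main simulation design of \citet{ZXZ2026} has $p=7$ and $M=11$. There, with $\phi=2$, Theorem~\ref{thm:loss} gives a worst-case loss of more than a quarter of $\RIW-\ROLS$. This is compatible with their favorable numerical results, which concern particular regression functions.

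\section{Concluding remarks}\label{sec:end}

AIWMA dominates importance weighting exactly when \eqref{eq:prop} and \eqref{eq:trace} hold. For the Gaussian shifts above, one interior exponent is enough to violate \eqref{eq:prop}. Smoothed weights restore dominance, and the size of the grid limits the share of the oracle gain that any rule can guarantee.

These results concern asymptotic risk under local misspecification and homoskedastic errors. The worst cases range over all bounded $b$, and the least favorable $b$ may be large when exponents are close together. It would be useful to determine the worst loss under a bound on $b$, and to let $p$ grow with $n$. We have also not determined the optimal share for general designs. When $d$ is of order $p$ and $M\le p$, our bounds place its distance from one between the orders $M/p$ and $(M/p)^{2/3}$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
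\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

Throughout, $e_1,\dots,e_p$ are orthonormal eigenvectors of $A_1$, with eigenvalues $\alpha_j=a_1\gamma_j$. We write $N=G-U$ for the noise in $G$. For $z\in\R^p$, put $G+Az=(g_1+A_1z,\dots,g_K+A_Kz)$. The divergence of $z\mapsto s(G+Az)$ at $z=0$ is denoted by $\D s(G)$.

\section{Proofs of the theoretical results}

\subsection{Proof of Proposition~\ref{prop:limit}}

Write $h_i=h(x_i)$, and similarly for $\delta_i$, $\widehat\delta_i$ and $b_i$. Assumption~\ref{a:local}, the Cauchy--Schwarz inequality and the law of large numbers give
\[
n^{-1}\sum_i\widehat\delta_i^{\lambda_l+\lambda_m}h_ih_i^\top\xrightarrow{p}\Sigma(\lambda_l+\lambda_m),\qquad
n^{-1}\sum_i\widehat\delta_i^{\lambda_m}h_ib_i\xrightarrow{p}\E_S(\delta^{\lambda_m}hb).
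\]
Given the covariates, $n^{-1/2}\sum_i(\widehat\delta_i^{\lambda_m}-\delta_i^{\lambda_m})h_i\varepsilon_i$ has mean zero and variance $o_p(1)$. The central limit theorem therefore yields, jointly in $m$,
\[
\sqrt n(\widehat\theta_m-\theta^*)\xrightarrow{d}Z_m=\Sigma(\lambda_m)^{-1}\{\E_S(\delta^{\lambda_m}hb)+W_m\}.
\]
The $W_m$ are centered normal with $\Cov(W_l,W_m)=\sigma^2\Sigma(\lambda_l+\lambda_m)$. Their joint covariance is nonsingular by Assumption~\ref{a:design}. Take $Z=Z_M$ and $g_m=Z_M-Z_m$.

The OLS residual vector differs from $(\varepsilon_i)$ by a vector of norm $O_p(1)$, so $\widehat\sigma^2\xrightarrow{p}\sigma^2$. Also $\widehat\Sigma_T\xrightarrow{p}I_p$ and $nL_mL_M^\top\xrightarrow{p}\Sigma(\lambda_m)^{-1}\Sigma(1+\lambda_m)$. The two convergence statements and the moments in (a) follow.

The linear map $b\mapsto\{\E_S(\delta^{\lambda_m}hb)\}_{m\le M}$ sends the bounded functions onto $\R^{Mp}$. Otherwise a nontrivial combination of the $\delta^{\lambda_m}h_j$ would be orthogonal to every bounded function, contrary to Assumption~\ref{a:design}. Setting the last block to zero and choosing the others freely completes (a).

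The matrix $\Cov(Z_m,Z_1)=\sigma^2\Sigma(0)^{-1}$ does not depend on $m$. Hence $Z_1=Z-g_1$ is independent of $G$, which proves (b).

For $v\ne0$, H\"older's inequality shows that $t\mapsto v^\top\Sigma(t)v$ is strictly log-convex unless $\delta$ is almost surely constant on $\{v^\top h\ne0\}$. That exception would make $\delta v^\top h$ a multiple of $v^\top h$, contrary to Assumption~\ref{a:design}. Thus $v^\top\Sigma(1+\lambda)v/v^\top\Sigma(\lambda)v$ is strictly increasing in $\lambda$. By the Courant--Fischer theorem, so is each eigenvalue of $\Sigma(\lambda)^{-1}\Sigma(1+\lambda)$. Taking traces proves (c). \qed

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:stein}
If $s$ is bounded and $z\mapsto s(G+Az)$ is Lipschitz uniformly in $G$, then $\Gain(s;U)=\E\{2\D s(G)-\|s(G)\|^2\}$.
\end{lemma}

\begin{proof}
Let $\Omega=\Var Z$ and $z=\Omega^{-1}Z\sim N(0,\Omega^{-1})$. Then $G=G_0+Az$ with $G_0$ independent of $z$. Gaussian integration by parts \citep{Stein1981}, conditionally on $G_0$, gives $\E\{Z^\top s(G)\}=\E\,\D s(G)$.
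\end{proof}

\begin{lemma}\label{lem:scale}
For $0\le c\le1$, $\E\max_{w\in\W}(2ca_w-\|g_w\|^2)\ge c^2\Gain^*(U)$.
\end{lemma}

\begin{proof}
Multiply the first $K$ oracle weights by $c$ and give the remaining mass to candidate $M$. The expectation of $2ca_w-\|g_w\|^2$ at this deterministic weight vector is $c^2\Gain^*(U)$.
\end{proof}

In the next three lemmas, $c_1,\dots,c_K$ are positive constants and $c_M=0$. We put $s(G)=g_{\widehat w}$, where $\widehat w$ minimizes $\|g_w\|^2-2c_w$ over $\W$. AIWMA is the case $c_m=\phi a_m/2$.

\begin{lemma}\label{lem:basic}
The pair $(s,c_{\widehat w})$ is unique and continuous in $(G,c_1,\dots,c_K)$, and $\|s\|^2\le c_{\widehat w}$.
\end{lemma}

\begin{proof}
If two minimizers had different values of $g_w$, their midpoint would have a smaller criterion. So $g_{\widehat w}$ is unique, and then so is $c_{\widehat w}$. Limits of minimizers are minimizers, so compactness of $\W$ gives continuity. Multiplying the first $K$ weights by $t\in[0,1]$ preserves feasibility. Hence $t^2\|s\|^2-2tc_{\widehat w}$ is minimized on $[0,1]$ at $t=1$, which gives the inequality.
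\end{proof}

Let $Y(G)$ be the point of the convex hull of $g_1/c_1,\dots,g_K/c_K$ nearest to the origin.

\begin{lemma}\label{lem:far}
Let $o$ be a unit vector and $S\subset\{1,\dots,K\}$. Suppose that the points $u_m/c_m$, $m\in S$, are affinely independent, lie in $o+o^\perp$, and have centroid $o$. Suppose that $u_m/c_m=2o$ for $m\notin S$. Then, for $G$ near $U$, $Y(G)$ is the projection of the origin on the affine hull of $\{g_m/c_m:m\in S\}$. Moreover,
\[
\lim_{t\to\infty}t^2\Gain(s;tU)=2\tr J-4\,o^\top Jo-1,
\]
where $J$ is the Jacobian of $z\mapsto Y(U+Az)$ at $z=0$.
\end{lemma}

\begin{proof}
Denote that projection by $Y_S(G)$. It is smooth near $U$, and $Y_S(U)=o$. At $U$ its barycentric coordinates are positive, and $Y_S^\top g_m/c_m>\|Y_S\|^2$ for $m\notin S$. These strict inequalities persist on a small closed ball around $U$. They imply $Y=Y_S$ there.

Drop the constraint $\sum_{m\le K}w_m\le1$, and write $w_m=rv_m/c_m$ with $r\ge0$ and $v\in\mathcal V$. The criterion becomes $r^2\|\sum_mv_mg_m/c_m\|^2-2r$. At its minimizer, $r=\|Y\|^{-2}$ and $g_w=F(G):=Y(G)/\|Y(G)\|^2$. If $G/t$ lies in the ball, then $r=O(t^{-2})$, so the dropped constraint holds for large $t$.

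The map $F$ is homogeneous of degree $-1$. Hence, for some $\epsilon>0$ and all $\|N\|\le\epsilon t$,
\[
s(tU+N)=t^{-1}F(U)+t^{-2}F'(U)N+O(t^{-3}\|N\|^2).
\]
The event $\|N\|>\epsilon t$ has exponentially small probability, and $s$ is bounded. Since $\E Z=0$ and $\E(N\mid Z)=A\Omega^{-1}Z$, we obtain
\[
t^2\,\E(Z^\top s)\to\D F(U)=\tr\{(I-2oo^\top)J\},\qquad t^2\,\E\|s\|^2\to1 .
\]
The claim follows from $\Gain=2\E(Z^\top s)-\E\|s\|^2$.
\end{proof}

\begin{lemma}\label{lem:unstable}
If $D=A_l/c_l-A_1/c_1$ is not a multiple of $I_p$ for some $l\le K$, then $s$ does not dominate IWLS.
\end{lemma}

\begin{proof}
Some unit vector $e$ is not an eigenvector of $D$. Choose a unit vector $o\perp e$ with $o^\top De>0$. For $\eta>0$, apply Lemma~\ref{lem:far} with $S=\{1,l\}$, $u_1/c_1=o-\eta e$ and $u_l/c_l=o+\eta e$.

Near $U$, the point $Y$ lies on the line through $g_1/c_1$ and $g_l/c_l$. Its differential along $U+Az$ is therefore $B\,dz$ plus a multiple of $e$, where $B=(A_1/c_1+A_l/c_l)/2$. Differentiating $(g_l/c_l-g_1/c_1)^\top Y=0$ gives $o^\top D\,dz+2\eta\,e^\top dY=0$. Thus
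\[
J=(I-ee^\top)B-\frac{e\,o^\top D}{2\eta}.
\]
The limit in Lemma~\ref{lem:far} equals
\[
2\tr\{(I-ee^\top)B\}-4\,o^\top Bo-1-\frac{o^\top De}{\eta},
\]
which is negative for small $\eta$. Fix such an $\eta$ and take $t$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

Put $c=\phi/2$, $c_m=ca_m$ and $\bar A=A_1/a_1$, and write $s=s_\phi$.

\emph{Necessity.} The matrix $A_l/c_l-A_1/c_1$ has trace zero, so it is a multiple of $I_p$ only if it vanishes. By Lemma~\ref{lem:unstable}, dominance implies \eqref{eq:prop}.

Given \eqref{eq:prop}, let $k=\min(K,p)$. Apply Lemma~\ref{lem:far} with $o=e_1$ and with $k$ affinely independent points in $e_1+\operatorname{span}(e_2,\dots,e_k)$ whose centroid is $e_1$. Passing from $U$ to $U+Az$ translates all these points by $\bar Az/c$. Hence $J=(I-P)\bar A/c$, where $P$ is the orthogonal projection onto $\operatorname{span}(e_2,\dots,e_k)$. The limit in Lemma~\ref{lem:far} is $2(1-\Gamma)/c-1$. It is nonnegative only if \eqref{eq:trace} holds.

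\emph{Sufficiency.} Assume \eqref{eq:prop}. Then $A_mz=a_m\xi$ with $\xi=\bar Az$. Fix a base point and regard $g_m$ and $s$ as functions of $\xi$, so that $dg_m=a_m\,d\xi$ for all $m\le M$.

At any $\xi$, choose a minimizer $\widehat w$ with minimal support $S\subset\{1,\dots,M\}$. The points $g_m$, $m\in S$, are affinely independent. Indeed, along an affine dependence the criterion is linear, hence constant by optimality, and one could move until a weight vanished. Fix $m_0\in S$. Let $V$ have columns $g_m-g_{m_0}$, and let $\tau$ have entries $a_m-a_{m_0}$, for $m\in S\setminus\{m_0\}$. Stationarity on the affine hull gives
\begin{equation}\label{eq:stat}
s\in g_{m_0}+\operatorname{range}(V),\qquad V^\top s=c\tau .
\end{equation}
Wherever $V$ has full column rank, \eqref{eq:stat} defines a rational function $s^S$ of $\xi$ and rational weights $w^S$. Let $E_S$ be the set where $V$ has full rank and $w^S$ is feasible and optimal. Each $E_S$ is described by finitely many polynomial inequalities. These sets cover $\R^p$, and $s=s^S$ on $E_S$.

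We compute the Jacobian of $s^S$ at a point of $E_S$. Let $P$ be the orthogonal projection onto the range of $V$, whose rank is at most $\min(K,p)$. The first relation in \eqref{eq:stat} gives $(I-P)\,ds^S=a_{\widehat w}(I-P)\,d\xi$. Since $dV=d\xi\,\tau^\top$, the second gives
\[
V^\top ds^S=-\tau\,s^\top d\xi=-c^{-1}V^\top s\,s^\top d\xi .
\]
Therefore
\begin{equation}\label{eq:jac}
\frac{\partial s^S}{\partial\xi}=a_{\widehat w}(I-P)-c^{-1}Pss^\top .
\end{equation}
By Lemma~\ref{lem:basic}, $\|s\|^2\le ca_{\widehat w}$, so this matrix has norm at most $2a_1$.

Each $E_S$ meets any line in finitely many points and intervals. Since $s$ is continuous, it follows that $s$ is $2a_1$-Lipschitz in $\xi$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus \eqref{eq:jac} is the Jacobian of $s$ almost everywhere on $E_S$, and
\[
\D s=a_{\widehat w}\{1-\tr(P\bar A)\}-c^{-1}s^\top\bar APs\ge(1-\Gamma)a_{\widehat w}.
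\]
Here we used $\tr(P\bar A)\le\gamma_1+\dots+\gamma_K$ and $s^\top\bar APs\le\gamma_1\|s\|^2\le\gamma_1ca_{\widehat w}$. Lemma~\ref{lem:stein} now yields
\begin{equation}\label{eq:suff}
\Gain(s_\phi;U)\ge\E\{2(1-\Gamma)a_{\widehat w}-\|g_{\widehat w}\|^2\}\ge\{2(1-\Gamma)-c\}\,\E a_{\widehat w}.
\end{equation}
The last expression is nonnegative under \eqref{eq:trace}.

At $G=0$ we have $s=0$ and $a_{\widehat w}=a_1$. By continuity, $\|s\|^2<ca_{\widehat w}$ on a neighborhood of $G=0$. That neighborhood has positive probability for every $U$, so the second inequality in \eqref{eq:suff} is strict. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}

Put $T=(\phi a_1/2)^{1/2}$ and $\bar e=e_1+\dots+e_{p-1}$. Since $K\ge p$, we may take
\[
u_1=Te_p-t\bar e,\qquad u_{j+1}=t^2e_j\quad(1\le j<p),\qquad u_m=t^2e_1\quad(p<m\le K).
\]
Fix the noise $N$ and let $t\to\infty$. The variable $X=e_p^\top g_1\sim N(T,\alpha_p)$ does not depend on $t$. By Lemma~\ref{lem:basic}, $s=s_\phi$ satisfies $\|s\|\le T$. On the other hand,
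\[
\bar e^\top s=O(t)+\sum_{m=2}^K\widehat w_m\{t^2+O(1)\}.
\]
Hence $\sum_{m=2}^K\widehat w_m=O(1/t)$. It follows that $e_p^\top s=\widehat w_1X+o(1)$, and that the minimum of the criterion is
\[
\|(I-e_pe_p^\top)s\|^2+Q(\widehat w_1)+o(1),\qquad Q(\omega)=\omega^2X^2-2T^2\omega .
\]

For $\omega\in[0,1)$, take $w_1=\omega$ and $w_{j+1}=-\omega\,e_j^\top g_1/t^2$ for $j<p$, with the remaining mass on candidate $M$. These weights are feasible for large $t$, and their criterion tends to $Q(\omega)$. Consequently $(I-e_pe_p^\top)s\to0$, and $\widehat w_1$ tends to the unique minimizer of $Q$ on $[0,1]$. That is,
\[
s\to\varphi(X)e_p,\qquad \varphi(x)=x\min(1,T^2/x^2).
\]

By dominated convergence and Gaussian integration by parts, using $\Cov(X,e_p^\top Z)=\alpha_p$,
\[
R(s;U)-\RIW\to\E\varphi(X)^2-2\alpha_p\E\varphi'(X).
\]
The function $\varphi$ is $1$-Lipschitz with $\varphi(T)=T$, so $\varphi(X)^2\ge T^2-2T|X-T|$. Also $\varphi'\le1$, and $\varphi'<0$ on $(T,\infty)$, so $\E\varphi'(X)\le1/2$. The limit is therefore at least $T^2-2T(2\alpha_p/\pi)^{1/2}-\alpha_p$. The bound $\alpha_p\le a_1/p$ completes the proof. \qed

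\subsection{Proof of Theorem~\ref{thm:limit}}

We may assume $\varrho=\varrho(s)>0$. Let $k=\min(M,p)-2$ and $r=p-k\ge2$, so that $r-2=(p-M)_+$. For $\vartheta\in\R^p$, write $\vartheta_j=e_j^\top\vartheta$ and $\vartheta''=\sum_{j>k}\vartheta_je_j$. Define $U(t,\vartheta)$ by $u_m=u_m^t+A_mA_1^{-1}\vartheta$, where
\[
u_1^t=-t\sum_{j\le k}e_j,\qquad u_{j+1}^t=t^2e_j\quad(1\le j\le k),\qquad u_m^t=0\quad(m>k+1).
\]

\emph{The oracle gain.} For $\omega\in[0,1)$, take $w_1=\omega$ and $w_{j+1}=\omega(t-\vartheta_j)/t^2$ for $j\le k$, with the remaining mass on candidate $M$. These weights are feasible for large $t$. As $t\to\infty$, we have $\E g_w\to\omega\vartheta''$, $\Var g_w\to\omega^2A_1$ and $a_w\to\omega a_1$. Taking the supremum over $\omega$ gives
\begin{equation}\label{eq:oracle}
\liminf_{t\to\infty}\Gain^*\{U(t,\vartheta)\}\ge\frac{a_1^2}{a_1+\|\vartheta''\|^2}.
\end{equation}

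\emph{The gain of $s$.} Put $X=g_1-u_1^t\sim N(\vartheta,A_1)$. By Proposition~\ref{prop:limit}(b), the vectors $g_m-u_m^t-A_mA_1^{-1}X$ are jointly independent of $X$, and their law is free of $\vartheta$. Thus $\widehat\vartheta=X-s(G)$ is a randomized estimator of $\vartheta$ based on $X$. By \eqref{eq:split}, the gain of $s$ is $a_1-\E\|\widehat\vartheta-\vartheta\|^2$.

Give $\vartheta$ a prior density $F^2$, with $F$ smooth and compactly supported, and let $I_j=4\int(\partial_jF)^2$. The van Trees inequality \citep{Gill1995} bounds the Bayes mean squared error of $\widehat\vartheta_j$ below by $(\alpha_j^{-1}+I_j)^{-1}$, which is at least $\alpha_j-\alpha_j^2I_j$. So the prior mean of the gain is at most $\sum_j\alpha_j^2I_j$ for every $t$. By \eqref{eq:oracle} and Fatou's lemma,
\begin{equation}\label{eq:hardy}
\varrho\int\frac{a_1^2}{a_1+\|\vartheta''\|^2}F(\vartheta)^2\,d\vartheta\le\sum_{j=1}^p\alpha_j^2I_j .
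\end{equation}

\emph{Choice of prior.} Let the first $k$ coordinates be independent of the others. Dilating their prior leaves the left side of \eqref{eq:hardy} unchanged and sends the terms $j\le k$ on the right to zero. For $j>k$, put $\vartheta_j=L\alpha_j^{1/2}\xi_j$. Here $\xi$ has density $f^2$, where $f$ is smooth, radial and compactly supported in $\R^r\setminus\{0\}$. With $\bar\alpha=r^{-1}\sum_{j>k}\alpha_j$, the remaining terms on the right sum to $4\bar\alpha L^{-2}\int\|\nabla f\|^2$. Multiply by $L^2$ and let $L\to\infty$. Jensen's inequality on each sphere then gives
\[
\frac{\varrho\,a_1^2}{\bar\alpha}\int\frac{f^2}{\|\xi\|^2}
\le\varrho\,a_1^2\int\frac{f^2}{\sum_{j>k}\alpha_j\xi_j^2}
\le4\bar\alpha\int\|\nabla f\|^2 .
\]
Take $f(\xi)\propto\|\xi\|^{1-r/2}\chi(\epsilon\log\|\xi\|)$, with $\chi\ne0$ smooth and compactly supported. In polar coordinates,
\[
\frac{4\int\|\nabla f\|^2}{\int f^2/\|\xi\|^2}=(r-2)^2+4\epsilon^2\frac{\int(\chi')^2}{\int\chi^2}.
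\]
Letting $\epsilon\to0$ gives $\varrho\le(r-2)^2\bar\alpha^2/a_1^2$. Since $\bar\alpha\le a_1/p$, the upper bound follows.

\emph{Attainment.} In a scalar design with $M<p$, condition \eqref{eq:prop} holds and $\Gamma=M/p$. For $\phi=2(1-\Gamma)$, the weights $\widehat w$ maximize the integrand in the middle term of \eqref{eq:suff}. Lemma~\ref{lem:scale} then gives $\varrho(s_\phi)\ge(1-M/p)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $s_v=t_v\bar g_v$ and $B_v=\sum_{m\le K}v_mA_m/a_m$, so that $\tr B_v=1$ and $\|B_v\|\le1/d$. Replacing $G$ by $G+Az$ adds $B_vz$ to $\bar g_v$. Gradients below are taken in $z$. Since $t_v\|\bar g_v\|^2\le c$,
\begin{equation}\label{eq:ray}
\|s_v\|^2\le ct_v\le\psi_v,\qquad t_v\le a_1 .
\end{equation}

Where $t_v=1/\ell_v$, we have $\D s_v=t_v$. Where $t_v=c/\|\bar g_v\|^2$, we have
\[
\D s_v=t_v\Big(1-\frac{2\bar g_v^\top B_v\bar g_v}{\|\bar g_v\|^2}\Big)\ge ct_v .
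\]
The boundary between the two regions is a null set in $z$. Hence $2\D s_v-\|s_v\|^2\ge\psi_v$ almost everywhere. In both regions $\nabla\psi_v=-2t_vB_v^\top s_v$. By \eqref{eq:ray} and $cd=d-2$,
\begin{equation}\label{eq:grad}
\|\nabla\log\psi_v\|^2\le\frac{4\|s_v\|^2}{(d-2)^2}\le\frac{4\psi_v}{(d-2)^2}.
\end{equation}

Let $\langle\cdot\rangle$ denote the average over $v$ with density proportional to $\psi_v^q$. Then $\widetilde s=\widetilde s_q=\langle s_v\rangle$. The maps $s_v$ are uniformly bounded, and $s_v$ and $\log\psi_v$ are uniformly Lipschitz in $z$. So $\widetilde s$ satisfies the conditions of Lemma~\ref{lem:stein}, and we may differentiate under the integral almost everywhere. Using $\|\widetilde s\|^2=\langle\|s_v\|^2\rangle-\langle\|s_v-\widetilde s\|^2\rangle$ and \eqref{eq:grad}, we obtain
\begin{align}
2\D\widetilde s-\|\widetilde s\|^2
&=\langle2\D s_v-\|s_v\|^2\rangle+\big\langle\|s_v-\widetilde s\|^2+2q(s_v-\widetilde s)^\top\nabla\log\psi_v\big\rangle\nonumber\\
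&\ge\langle\psi_v\rangle-q^2\langle\|\nabla\log\psi_v\|^2\rangle
\ \ge\ \Big\{1-\frac{4q^2}{(d-2)^2}\Big\}\langle\psi_v\rangle .\label{eq:sure}
\end{align}
This proves dominance.

It remains to compare $\langle\psi_v\rangle$ with $\psi^*=\max_v\psi_v$. Substituting $t=1/\omega$ in the maximization that defines $\psi_v$ gives
\[
\Phi(v):=\frac1{\psi_v}=\min\Big\{\frac{\omega^2}{2c\omega-\|\bar g_v\|^2}:\ \omega\ge\ell_v,\ 2c\omega>\|\bar g_v\|^2\Big\}.
\]
The map $(\omega,\beta)\mapsto\omega^2/\beta$ is convex, and decreasing in $\beta>0$. The denominator above is concave in $(\omega,v)$, and the constraint set is convex. Hence $\Phi$ is convex on $\mathcal V$.

We now use a dilation argument; compare \citet{Kalai2006} for exponential weights. Let $v^*$ minimize $\Phi$. Since $\mathcal V$ is convex of dimension $M-2$, for $0\le\epsilon<1$,
\[
\int_{\mathcal V}\{(1-\epsilon)\Phi(v)+\epsilon\Phi(v^*)\}^{-q}dv
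\le\int_{\mathcal V}\Phi\{(1-\epsilon)v+\epsilon v^*\}^{-q}dv
\le(1-\epsilon)^{-(M-2)}\int_{\mathcal V}\Phi(v)^{-q}dv .
\]
The outer expressions agree at $\epsilon=0$. Comparing their right derivatives there gives $q\langle1-\psi_v/\psi^*\rangle\le M-2$. Thus $\langle\psi_v\rangle\ge\{1-(M-2)/q\}_+\psi^*$.

The rays cover $\W$, so $\psi^*=\max_w(2ca_w-\|g_w\|^2)$. Lemma~\ref{lem:scale} gives $\E\psi^*\ge c^2\Gain^*(U)$. Together with \eqref{eq:sure}, this proves the first bound.

Put $\eta=\{(M-2)/(d-2)\}^{2/3}\le1$. For the stated $q$, the first bound equals $(1-2/d)^2(1-\eta)(1-2\eta)_+$, which is at least $1-4/d-3\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Put $\kappa=\sigma_T^2/\sigma_S^2\le1$ and $\zeta=\|\mu\|/\sigma_T>0$. After an affine change of $x$, the target law is $N(0,I)$. The source law then has mean $(-\zeta,0,\dots,0)$ and covariance $\kappa^{-1}I$. Thus $\Sigma(1)=I_p$ and
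\[
\log\delta(x)=-\tfrac12(1-\kappa)\|x\|^2+\kappa\zeta x_1+\text{constant}.
\]
The moment condition in Assumption~\ref{a:design} holds.

Suppose that $\sum_m\delta^{\lambda_m}f_m=0$ almost everywhere, and hence everywhere, with affine functions $f_m$ that are not all zero. Let $m$ be the smallest index with $f_m\ne0$. Choose a ray on which $x_1\to-\infty$ and $f_m$ is not identically zero. Along this ray $\delta$ decays at least exponentially. Dividing the relation by $\delta^{\lambda_m}$ shows that $f_m\to0$ along the ray, which is impossible. So Assumption~\ref{a:design} holds.

Let $\Lambda(t)=\log\E_S\delta^t$. Tilting the source law by $\delta^t$ gives a normal law with precision $\omega_t=t+(1-t)\kappa$ and mean $(\mu_t,0,\dots,0)$, where $\mu_t=(t-1)\kappa\zeta/\omega_t$. Therefore
\[
\Sigma(t)=e^{\Lambda(t)}\diag(E_t,\ \omega_t^{-1}I_{p-2}),\qquad
E_t=\begin{pmatrix}1&\mu_t\\ \mu_t&\mu_t^2+\omega_t^{-1}\end{pmatrix}.
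\]

(a) For $0<\lambda<1$, let $\mu',\omega'$ be the values at $\lambda$, and $\mu'',\omega''$ the values at $1+\lambda$. The $(1,2)$ entry of $E_\lambda^{-1}E_{1+\lambda}$ minus its $(2,1)$ entry is
\[
\{\mu''-\omega'\mu'/\omega''-\omega'(\mu''-\mu')\}-\omega'\mu'\mu''(\mu''-\mu').
\]
The term in braces equals $(\kappa\zeta/\omega'')\{1-\lambda\omega'-(1-\lambda)\omega''\}$. It vanishes because $\omega_t$ is affine in $t$ and $\omega_1=1$. The difference is therefore positive, since $\mu'<0<\mu''$.

By \eqref{eq:A}, $A_l$ is not symmetric for any interior exponent $\lambda_l$, whereas $A_1$ is symmetric. So $A_l/c_l-A_1/c_1$ is not a multiple of $I_p$ for any positive $c_l$ and $c_1$. Lemma~\ref{lem:unstable} proves (a).

(b) Write $\Sigma(\lambda)^{-1}\Sigma(1+\lambda)=r_\lambda\diag(Q_\lambda,I_{p-2})$, where
\[
r_\lambda=e^{\Lambda(1+\lambda)-\Lambda(\lambda)}\frac{\omega_\lambda}{\omega_{1+\lambda}},\qquad
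Q_\lambda=\frac{\omega_{1+\lambda}}{\omega_\lambda}E_\lambda^{-1}E_{1+\lambda}.
\]
The matrix $Q_\lambda$ is smooth in $\lambda\in[0,1]$ and does not depend on $p$. The ratio $\omega_\lambda/\omega_{1+\lambda}$ is nondecreasing.

The derivative $\Lambda''(t)$ is the variance of $\log\delta$ under the tilted law, whose coordinates are independent. The first coordinate alone contributes at least a constant $c_0>0$ for $t\in[0,2]$. Hence
\[
r_1-r_\lambda\ge r_\lambda\log(r_1/r_\lambda)\ge c_0r_\lambda(1-\lambda).
\]
For $m\le K$, put $\beta_m=\sigma^2(r_1-r_{\lambda_m})>0$, and put $\beta_M=0$. Then, for a constant $C_0\ge1$ and all $m\le K$,
\begin{equation}\label{eq:block}
A_m=\beta_m\diag(\widetilde Q_m,I_{p-2}),\qquad
\widetilde Q_m=Q_1+\frac{r_{\lambda_m}(Q_1-Q_{\lambda_m})}{r_1-r_{\lambda_m}},\qquad \|\widetilde Q_m\|\le C_0 .
\end{equation}
Thus $d\ge(p-2-2C_0)/C_0$ for every grid. For $M=2$ and large $p$, we have $\Gamma=2\gamma_1=2/d\le1/2$, and Theorem~\ref{thm:iff} applies.

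(c) If $\kappa<1$, every coordinate contributes at least a positive constant to $\Lambda''$. Then $\ROLS/\RIW=O(r_0/r_1)\to0$ as $p\to\infty$. The claim follows from Theorem~\ref{thm:loss}.

(d) The upper bound is Theorem~\ref{thm:limit}. If $M\ge p-2$, the rule $s=0$ gives the lower bound. Suppose that $M<p-2$. By \eqref{eq:block}, the last $p-2$ coordinates of $Z$ and of the $g_m$ form a normal system with cross-covariances $\beta_mI_{p-2}$. The derivation of \eqref{eq:suff} applies to this system, with traces $(p-2)\beta_m$ and $\Gamma=M/(p-2)$.

Let $s$ apply AIWMA with $\phi=2(1-\Gamma)$ to these coordinates and make no correction in the first two. Then \eqref{eq:suff} gives
\[
\Gain(s;U)\ge\E\max_{w\in\W}\{2(p-2-M)\beta_w-\|g_w\|^2\},
\]
where we have bounded the norm of the last $p-2$ coordinates of $g_w$ by $\|g_w\|$. By \eqref{eq:block}, $a_w\le(p-2+2C_0)\beta_w$. Lemma~\ref{lem:scale} therefore yields
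\[
\varrho(s)\ge\Big(\frac{p-2-M}{p-2+2C_0}\Big)^2=(1-M/p)^2+O(1/p).
\]
This completes the proof. \qed

\end{document}
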